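# The Cost of Reaching the Rectangle Bound for Deflated GMRES

Claude

*Autonomous unpublished manuscript*

**Keywords:** deflated GMRES, lower bounds, min-max problem, field of values, set-up cost

**AMS Subject Classification:** 65F10, 65Y20, 68Q17

**Abstract.** Spillane and Szyld bound deflated GMRES for positive definite systems by a min-max problem on a rectangle $[1,\mu]+i[-\tau,\tau]$. Setting up their deflation requires solves with the coefficient matrix, and they suggest that this requirement is only technical. We show that neither of their two substitutes retains the bound in general. One replaces the rectangle by a larger set, which we determine exactly. The other can stagnate until the last step.

We then consider every deterministic set-up that uses $s$ rounds of block matrix products and returns an orthogonal or Galerkin deflation. For $\mu\ge2$, the best worst-case number of iterations per digit is of order $\sqrt{(1+\tau)(\mu+\tau)}+\mu/s$. Here the number of outlying eigenvalues may be large, and the matrix is large compared with the block width. The lower bound extends to oblique deflations, with an explicit dependence on their obliquity. If $\tau\ge\sqrt\mu/2$, an explicit oblique deflation recovers the rectangle bound in one round, up to a prefactor.

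## 1 Introduction

Consider a linear system
$$Ax=b,\qquad A=M+N\in\mathbb C^{n\times n},$$
where $M$ is Hermitian positive definite (hpd) and $N$ is skew-Hermitian. It is solved by GMRES with an hpd preconditioner $H$, with the residual minimized in the $H$-norm, and with deflation by
$$P_D=I-AZ(Y^*AZ)^{-1}Y^*.$$
We scale $H$ so that the eigenvalues of $HM$ lie in $[1,\mu]$, with $\mu>1$. Given $\tau>0$, let the columns of $X$ be $H^{-1}$-orthonormal eigenvectors of $HN$ for all its eigenvalues of modulus greater than $\tau$. We write
$$K_k(\Omega)=\min_{q\in\mathbb P_k,\ q(0)=1}\ \max_{z\in\Omega}|q(z)|,\qquad \Omega^h=[1,\mu]+i[-h,h],\qquad \sigma(h)=\sqrt{(1+h)(\mu+h)}.$$

Spillane and Szyld [1, Theorem 3.2] prove that, if $Y=X$ and $Y=HAZ$, then
$$\|r_k\|_H\le(1+\sqrt2)\,K_k(\Omega^\tau)\,\|r_0\|_H. \tag{1}$$
This amounts to $O(\sigma(\tau))$ iterations per digit. However, the hypotheses force $Z=A^{-1}H^{-1}X$, so each deflation vector costs a solve with $A$. In [1, Section 3.2.1] the authors expect that $Y=HAZ$ is not needed for efficiency. They propose $Z=Y$ and $Z=NY$, both of which do well in their experiment. We ask how much of (1) survives when the solves are not performed.

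Section 3 treats the cheapest choices. For $Z=Y$, the rectangle must be enlarged by a lens, and the resulting bound is sharp within a factor of 2. The lens is negligible when $\tau\gg\mu$. When $\tau\ll\mu$, this deflation can raise the cost per digit from $O(\sqrt{\mu\ln\mu})$ iterations to order $\mu$. For $Z=NY$, GMRES can stagnate for $n-2$ steps, however close $\mu$ is to 1. We also give a new oblique choice that retains $\Omega^\tau$ if $\tau\ge\sqrt\mu/2$.

Section 4 contains the main result. A deterministic set-up is given $H$ and $N$, and may multiply $s$ successive blocks of vectors by $M$. If the deflation it returns has obliquity at most $\Theta$ (Definition 2.1), then on sufficiently large problems GMRES needs, in the worst case, at least a constant times
$$\sigma(\tau)+\frac{\mu}{s\sqrt\Theta} \tag{2}$$
iterations per digit. The value $\Theta=1$ covers all deflations with $Y=HAZ$ or $Y=Z$, and in that case (2) is attained by smoothing $X$ with a polynomial. The min-max problems that arise are estimated in Section 5.

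The general theory of deflated GMRES is developed in [3, 4]. In [2, Section 5] it is observed that $Y=Z$ never causes breakdown, but that the convergence analysis given there does not cover this choice. Inexact deflation spaces for conjugate gradients are studied in [5], and condition-number bounds for Schur complements of accretive-dissipative matrices in [6]. The complexity results in [7, 8] concern the solution of one system, rather than the division of work between set-up and iteration. We borrow the resisting oracle from [7] and the polynomial smoothing of coarse vectors from multigrid [9, 10].

In summary, for $\tau\le\mu$, guaranteeing the rate of (1) in this model requires $s^2\Theta$ to be at least of order $\mu/(1+\tau)$. This is attained with $\Theta=1$, and also with $s=1$ provided that $\tau\ge\sqrt\mu/2$.

## 2 Upper and lower bounds for deflated GMRES

All computations are assumed exact. The substitutions
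$$A\to H^{1/2}AH^{1/2},\qquad (X,Y,Z)\to H^{-1/2}(X,Y,Z),\qquad r_k\to H^{1/2}r_k \tag{3}$$
reduce the method to the case $H=I$. They preserve the relations $Y=HAZ$ and $Y=Z$. Except in Section 3.2, we therefore take $H=I$ in definitions and proofs. Then
$$I\le M\le\mu I,\qquad N=iX\Lambda X^*+N_2,\qquad N_2X=0,\qquad\|N_2\|\le\tau,$$
where $\Lambda$ is real and diagonal with $|\Lambda|>\tau I$. We put $\mu_\pm=(\mu\pm1)/2$.

As in [1], a deflation is a pair $(Y,Z)$ such that $Y^*AZ$ and $Y^*Z$ are nonsingular. GMRES then acts on the operator $T=P_DA|_V$, where $V=\ker Y^*$ is the range of $P_D$. Since $P_DAZ=0$,
$$T^{-1}=\Pi A^{-1}|_V,\qquad \Pi=I-Z(Y^*Z)^{-1}Y^*. \tag{4}$$

**Definition 2.1.** A deflation is *orthogonal* if $\operatorname{range}Y=\operatorname{range}AZ$, and *Galerkin* if $\operatorname{range}Y=\operatorname{range}Z$. It has *obliquity at most* $\Theta\ge1$ if it is orthogonal or if $\|\Pi\|\le\Theta$.

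Orthogonal and Galerkin deflations thus have obliquity at most 1.

Let $\mathcal E_k$ be the largest value of $\|r_k\|/\|r_0\|$ over all nonzero $r_0\in V$. The field of values is a 2-spectral set [11, 12], so that
$$FOV(T)\subset\Omega\quad\Longrightarrow\quad\mathcal E_k\le2K_k(\Omega). \tag{5}$$
A reader who prefers to rely on [13] may use $1+\sqrt2$ in place of 2. For lower bounds we use a standard argument; see [14].

**Lemma 2.1 (Nodes).** Let $\Omega\subset\mathbb C\setminus\{0\}$ be compact and infinite. There are $J\le2k+1$ points $z_j\in\Omega$, called its nodes, with the following property. If $T$ has mutually orthogonal eigenvectors with eigenvalues $z_1,\dots,z_J$, then $\mathcal E_k\ge K_k(\Omega)$.

*Proof.* Let $q_*$ attain $K_k(\Omega)$. By the characterization of best approximation [15], there are $J\le2k+1$ points with $|q_*(z_j)|=K_k(\Omega)$, and positive weights $\pi_j$ of sum 1, such that
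$$\sum_j\pi_j\overline{q_*(z_j)}\,p(z_j)=0\qquad\text{for all }p\in\mathbb P_k\text{ with }p(0)=0.$$
Hence $\sum_j\pi_j|q(z_j)|^2\ge K_k(\Omega)^2$ whenever $q\in\mathbb P_k$ and $q(0)=1$. Take $r_0$ with coefficients $\sqrt{\pi_j}$ on the normalized eigenvectors. ∎

## 3 Deflation with at most one block product

Write $A$ in blocks with respect to $\operatorname{range}X$ and its orthogonal complement, and let $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$.

**Lemma 3.1.** Let $x\perp\operatorname{range}X$ be a unit vector and let $a=-A_{11}^{-1}A_{12}x$. Then $\langle Sx,x\rangle=\zeta+\langle N_2x,x\rangle$, where $\Im\zeta=\langle\Lambda a,a\rangle$ and
$$(\Im\zeta)^2+\mu\|a\|^2+\|\Lambda a\|^2\le(\Re\zeta-1)(\mu-\Re\zeta). \tag{6}$$

*Proof.* Put $u=x+Xa$ and $\zeta=\langle Mu,x\rangle$. Since $Au=Sx$ is orthogonal to $X$, we obtain the formula for $\langle Sx,x\rangle$ and also $X^*Mu=-i\Lambda a$. The number $\langle Mu,u\rangle=\zeta-i\langle\Lambda a,a\rangle$ is real, which gives $\Im\zeta$.

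Next, $\|(M-\mu_+I)u\|\le\mu_-\|u\|$. Keeping only the components along $x$ and $X$ gives
$$|\zeta-\mu_+|^2+\|(\mu_+I+i\Lambda)a\|^2\le\mu_-^2(1+\|a\|^2).$$
This is (6), because $\mu_+^2-\mu_-^2=\mu$. ∎

### 3.1 The case when $Z=Y$

**Theorem 3.1 (Lens bound).** Let $\rho>\tau$ bound the spectral radius of $HN$, and define
$$\omega=\min_{\tau\le t\le\rho}\Big(t+\frac\mu t\Big),\qquad \mathcal L=\{x+iy:\ y^2+\omega|y|\le(x-1)(\mu-x)\},\qquad \Omega_G=\mathcal L+i[-\tau,\tau].$$
If $Z=Y=X$, then $FOV(T)\subset\Omega_G$ and $\mathcal E_k\le2K_k(\Omega_G)$. Conversely, the supremum of $\mathcal E_k$ over all problems with these parameters and $n\le4k+2$ is at least $K_k(\Omega_G)$.

*Proof.* Here $T=S$. Since $\mu I+\Lambda^2\ge\omega|\Lambda|$, Lemma 3.1 gives $\zeta\in\mathcal L$. The inclusion and the upper bound follow.

For the converse, suppose first that the minimum defining $\omega$ is attained at some $t>\tau$. For $\alpha\in[1,\mu]$ and $y\in[-\tau,\tau]$, consider
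$$A=\begin{pmatrix}\alpha\pm it&\gamma\\ \gamma&1+\mu-\alpha+iy\end{pmatrix},\qquad\gamma=\sqrt{(\alpha-1)(\mu-\alpha)}.$$
Its Hermitian part has eigenvalues 1 and $\mu$, so (6) is an equality and $\zeta\in\partial\mathcal L$. As $\alpha$ increases, $\zeta$ moves continuously from $\mu$ to 1 along the upper or the lower arc, according to the sign. Thus every point of $\partial\Omega_G$ occurs as $T=\zeta+iy$.

Take the direct sum of one such block for each node of $\partial\Omega_G$. Lemma 2.1 and the maximum principle give $\mathcal E_k\ge K_k(\partial\Omega_G)=K_k(\Omega_G)$. If the minimum is attained at $\tau$, apply this construction with $t\downarrow\tau$ and use the continuity of $K_k(\Omega_G)$ in $\omega$. ∎

**Corollary 3.1 (Deflation can be harmful).** Let $\mu\ge8$, $\tau=1$ and $\rho=\ln\mu$. For every $k$ there is a problem on which
$$\mathcal E_k\ge\Big(\frac{\mu-4}{\mu+4}\Big)^k\ \text{ with }Z=Y=X,\qquad\quad \mathcal E_k\le6e^{-k/(5\sigma(\ln\mu))}\ \text{ without deflation.}$$

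*Proof.* Since $\rho\le\sqrt\mu$, the minimum defining $\omega$ is attained at $\rho$. The half-angle of $\mathcal L$ at its vertices is
$$\varphi=\arctan\frac{\mu-1}{\omega}=\arctan\rho-\arctan\frac\rho\mu\ge\frac\pi2-\frac2\rho.$$
The exponent $\nu$ in (13) below is therefore at least $1-4/(\pi\rho)$, so $\mu^\nu\ge e^{-4/\pi}\mu\ge\mu/4$. The first bound follows from the construction above and $\mathcal L\subset\Omega_G$. The second follows from $FOV(A)\subset\Omega^\rho$ and Lemma 5.1. ∎

**Remark 3.1.** The half-height of $\mathcal L$ is at most $\mu_-^2/\omega\le\mu_-^2/\tau$. In the experiment of [1, Section 5], after scaling, $\mu\approx14.3$ and $\tau\approx56$ or $34$. The rectangle then grows in height by less than 4%. This accounts for the good behaviour of $Z=Y$ reported there.

### 3.2 The case when $Z=NY$

This choice is not invariant under (3). Since $\operatorname{range}NX=\operatorname{range}H^{-1}X$, in the new variables it reads $\operatorname{range}Z=\operatorname{range}H^{-1}Y$. The parameters $\mu$ and $\tau$ place no restriction on this remaining copy of $H$.

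**Theorem 3.2 (Stagnation).** Let $\mu>1$, $\tau>0$ and $n\ge3$. There is a problem in which $HN$ has rank one and spectral radius $2\tau$, the pair $Y=X$, $Z=NY$ is a deflation, and $\mathcal E_{n-2}=1$. There is also such a problem for which $Y^*ANY=0$, so that $P_D$ is undefined.

*Proof.* Let $D=\mu_+I+\varepsilon\operatorname{tridiag}(1,0,1)$ have order $n-1$, and put
$$f=\varepsilon(De_1-e_{n-1}),\qquad B=\begin{pmatrix}\mu_++2i\tau&f^*\\ f&D\end{pmatrix},\qquad y=\begin{pmatrix}1\\0\end{pmatrix},\qquad z=B^{-1}\begin{pmatrix}1\\ e_1/\varepsilon\end{pmatrix}.$$
For small $\varepsilon>0$, the Hermitian part of $B$ has its spectrum in $[1,\mu]$. The vector $y$ is the eigenvector to be deflated, and $y^*Bz=1$.

Deflating $B$ by $(y,z)$ gives $T=D-e_1f^*/\varepsilon$, which is $D$ with its first row replaced by $e_{n-1}^*$. This matrix has determinant $\pm\varepsilon^{n-2}$. It follows that $y^*z\ne0$, since otherwise $z$ would be a null vector of $T$. Moreover, $T^je_1\in\operatorname{span}(e_2,\dots,e_{j+1})$ for $1\le j\le n-2$. As in the classical companion-matrix examples [16], GMRES started from $e_1$ stagnates for $n-2$ steps.

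Rescale $z$ so that $y^*z=1$, and set
$$H^{-1}=zz^*+I-yy^*,\qquad A=H^{-1/2}BH^{-1/2}.$$
Then $H$ is hpd and $H^{-1}y=z$. Hence (3) turns the choice $Z=NY$ into the deflation just analysed.

For the last statement, define $H$ and $A$ in the same way from the vector $z$ with blocks $1$ and $-(\mu_++2i\tau)f/\|f\|^2$. It satisfies $y^*Bz=0$. ∎

**Remark 3.2.** The last statement corrects the assertion in [1, Section 3.2.1] that $Z=NY$ satisfies both nonsingularity conditions. The examples of Sections 3.1 and 3.2 also have real versions of twice the size, obtained by identifying $\mathbb C$ with $\mathbb R^2$. GMRES is then restricted to real polynomials, so its residuals are no smaller.

### 3.3 An oblique choice that retains the rectangle

**Theorem 3.3.** Assume that $\tau\ge\sqrt\mu/2$. Let $\Gamma=|\Lambda|/\tau$, where $HNX=iX\Lambda$, and set
$$Z=X,\qquad Y=X+\big(HAX(X^*AX)^{-1}-X\big)\Gamma.$$
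This is a deflation of obliquity at most $\Theta_0=(1+\mu_-^2/\tau^2)^{1/2}$, and $\mathcal E_k\le2\Theta_0K_k(\Omega^\tau)$.

*Proof.* Put $F=A_{21}A_{11}^{-1}$ and $W=I+F\Gamma F^*$. In block form, $Y=(I;F\Gamma)$ and $AZ=(I;F)A_{11}$. Hence $Y^*Z=I$, and $Y^*AZ=(I+\Gamma F^*F)A_{11}$ is nonsingular. The elements of $V$ are $\hat x=(-\Gamma F^*x;x)$, and $\Pi(x_1;x)=\hat x$.

The map $(x_1;x_2)\mapsto x_2-Fx_1$ annihilates $AZ$, sends $\hat x$ to $Wx$, and sends $A\hat x$ to $Sx$. In the coordinate $x$, therefore, $T$ is $W^{-1}S$. We estimate its field of values in the $W$-inner product, a change of inner product in the spirit of [17].

Apply Lemma 3.1 to $A^*$ and a unit vector $x$. Then $a=-F^*x$ and $\langle Wx,x\rangle=1+\langle\Gamma a,a\rangle$. Since $\mu I+\Lambda^2\ge2\sqrt\mu\,\tau\Gamma\ge\mu\Gamma$, the lemma gives
$$\langle Wx,x\rangle\le\Re\langle Sx,x\rangle\le\mu,\qquad|\Im\langle Sx,x\rangle|\le\tau\langle Wx,x\rangle.$$
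As $W\ge I$, the $W$-field of values of $W^{-1}S$ lies in $\Omega^\tau$.

Finally, (6) gives $\|\Gamma a\|\le\mu_-/\tau$, so $\|\Pi\|\le\Theta_0$. Since $\Gamma\ge I$, we also have $\|x\|_W\le\|\hat x\|\le\Theta_0\|x\|_W$. Apply the spectral set bound in the $W$-norm and convert back. ∎

## 4 Deflation after several rounds of block products

**Definition 4.1.** The class $\mathcal C(n,m,\mu,\tau)$ consists of the problems of order $n$ in which $HM$ has its spectrum in $[1,\mu]$ and $HN$ has at most $m$ eigenvalues of modulus greater than $\tau$.

A *set-up with $s$ rounds and width $w$* is a deterministic procedure that receives $H$, $N$ and all parameters. In each round it chooses at most $w$ vectors, using all earlier information, and receives their products with $M$. It then returns a deflation $(Y,Z)$ with at most $w$ columns. All other computation is free.

Since $N$ is known, products with $M$, $A$ and $A^*$ carry the same information. The eigenvectors $X$ are free, and the set-up is not obliged to use them.

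### 4.1 A smoothed deflation space with $Y=HAZ$

For $d\ge1$, define
$$t_j=\mu\sin^2\frac{j\pi}{d+1},\qquad f_d(t)=\prod_{j=1}^d\Big(1-\frac t{t_j}\Big),\qquad p_d(t)=\frac{1-f_d(t)}t,\qquad\delta_d=\frac{3\mu}{d(d+2)}.$$
The polynomial $f_d$ is the Fejér kernel:
$$f_d(\mu\sin^2\vartheta)=\Big(\frac{\sin(d+1)\vartheta}{(d+1)\sin\vartheta}\Big)^2,\qquad\sum_j\frac1{t_j}=\frac1{\delta_d}.$$
On $(0,\mu]$ we have $0\le f_d<1$ and
$$0<p_d\le1/\delta_d,\qquad f_d^2/p_d\le f_d/p_d\le\delta_d. \tag{7}$$
Indeed, for $t<t_1$ the product formula gives $1-t/\delta_d\le f_d\le(1+t/\delta_d)^{-1}$. For $t\ge t_1\ge4\mu/(d+1)^2$, we have $p_d\le1/t_1\le1/\delta_d$, $tf_d\le\mu/(d+1)^2$ and $f_d\le1/4$. Similar inequalities for fourth-kind Chebyshev polynomials appear in [10].

**Theorem 4.1 (Upper bound).** Let $\mu\ge2$ and $s\ge1$. Let $d$ be the largest integer in $[1,s]$ with $\delta_d\ge\tau$, or $d=1$ if there is none. The orthogonal deflation
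$$Z=p_d(HM)X,\qquad Y=HAZ$$
is computed on $\mathcal C(n,m,\mu,\tau)$ with at most $s$ rounds and width $m$. It satisfies $FOV(T)\subset\Omega^h$ with $h=7\tau+6\mu/s^2$, and
$$\mathcal E_k\le6\exp\Big(-\frac{k}{50\,(\sigma(\tau)+\mu/s)}\Big).$$

*Proof.* Forming $Z$ takes $d-1$ rounds, and forming $Y$ takes one more. Write $p=p_d(M)$, $f=f_d(M)$ and $G=X^*pX$. Both $p$ and $G$ are hpd, so $Z$ has full rank and $(Y,Z)$ is a deflation.

Let $x\in V$ be a unit vector and put $a=X^*x$. Since $P_D$ is orthogonal,
$$\langle Tx,x\rangle=\langle Mx,x\rangle+i\langle\Lambda a,a\rangle+\langle N_2x,x\rangle.$$
The condition $Z^*A^*x=0$ can be written as
$$G^{-1/2}a-iG^{1/2}\Lambda a=\big(G^{-1/2}X^*p^{1/2}\big)\big(p^{-1/2}fx+p^{1/2}N_2x\big).$$
The first factor on the right has orthonormal rows. The inner product of the two terms on the left is purely imaginary. Hence (7) gives
$$2|\langle\Lambda a,a\rangle|\le\|G^{-1/2}a\|^2+\|G^{1/2}\Lambda a\|^2\le(\delta_d+\tau)^2/\delta_d.$$

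If $\delta_d\ge\tau$, the imaginary part of $\langle Tx,x\rangle$ is thus at most $\tau+2\delta_d$ in modulus. This is at most $h$, because either $d=s$ or $\delta_d\le\frac83\delta_{d+1}<\frac83\tau$.

Otherwise $d=1$ and $\tau>\mu$. Then $p$ is scalar, so $X^*pN_2=0$, and the same computation gives the bound $\tau+\mu/2\le h$.

Finally, $\sigma(h)^2\le49\big(2\sigma(\tau)^2+\mu^2/s^2\big)$, so $\sigma(h)\le10(\sigma(\tau)+\mu/s)$. Apply (5) and Lemma 5.1. ∎

### 4.2 A lower bound for every set-up

**Theorem 4.2 (Lower bound).** There is an absolute constant $C$ with the following property. Let $\mu\ge2$, $\tau>0$, $\Theta\ge1$ and $s,k\ge1$, and assume that
$$w\ge m\ge3(2k+1)^2,\qquad n\ge2(s+2k+3)w.$$
Consider a set-up with $s$ rounds and width $w$ whose output has obliquity at most $\Theta$ on every problem in $\mathcal C(n,m,\mu,\tau)$. Then, for some problem in this class with $H=I$,
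$$\mathcal E_k\ge\exp\Big(-\frac{Ck}{\sigma(\tau)+\mu/(s\sqrt\Theta)}\Big).$$

The idea is to let the set-up explore the beginning of a block tridiagonal matrix. Seen from the unexplored end, all deflations behave identically at $z=0$, and nearly so in a large disk. The unexplored part can then be completed so that $T$ has prescribed eigenvalues in that disk, with orthogonal eigenvectors.

*Proof.* Put
$$\beta=\frac{\mu-1}6,\qquad L=s+2,\qquad R=\frac{\beta}{L^2\Theta},\qquad\text{so that}\qquad\sqrt{\beta R}\ge\frac{\mu}{36\,s\sqrt\Theta}.$$

**Step 1: the term $\sigma(\tau)$.** Take $A$ diagonal, with each node of $\Omega^\tau$ repeated at least $w+1$ times. Every eigenspace meets $V$ nontrivially, whatever the set-up returns. Lemmas 2.1 and 5.1 give $\mathcal E_k\ge e^{-3k/\sigma(\tau)}$.

If $R<10^7$, then $\sqrt{\beta R}\le10^4\sigma(\tau)$ and the theorem follows. Assume from now on that $R\ge10^7$, and let
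$$\Sigma=[1,1+4\beta]\ \cup\ \big\{z:\ |z|\le R/64,\ \ \Re z\ge1+12|z|^{3/2}R^{-1/2}\big\}. \tag{8}$$
By Lemma 5.2, $K_k(\Sigma)\ge\exp(-2\cdot10^6k/\sqrt{\beta R})$. It suffices to construct a problem with $\mathcal E_k\ge K_k(\Sigma)$, since the worse of the two problems then proves the theorem.

**Step 2: the matrices.** Let $z_1,\dots,z_J$ be the nodes of $\Sigma$. For each nonreal node put
$$\eta_j=4\operatorname{sign}(\Im z_j)\sqrt{|z_j|/R},\qquad\text{so that }|\eta_j|\le\tfrac12.$$
Assign to each such node its own coordinate subspace $\mathcal B_j\subset\mathbb C^m$ of dimension $3J$, these subspaces being mutually orthogonal. Let $\eta$ be the diagonal matrix equal to $\eta_j$ on $\mathcal B_j$ and to zero on the remaining coordinates.

We shall choose isometries $U_1,\dots,U_L:\mathbb C^m\to\mathbb C^n$, a subspace $\mathcal F$, and unit vectors $e_1,\dots,e_J$ that together give an orthogonal decomposition
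$$x=x_{\mathcal F}+\sum_{l=1}^LU_lx_l+\sum_{j=1}^Jy_je_j.$$
Define $N=i(\beta/L)U_1\eta U_1^*$ and
$$\langle Mx,x\rangle=\|x\|^2+\beta\Big(\|x_{\mathcal F}\|^2+\sum_{l<L}\|x_l-x_{l+1}\|^2+\Big\|x_L-\sum_jc_jy_jv_j\Big\|^2\Big)+\sum_jd_j|y_j|^2. \tag{9}$$
Here $0\le c_j\le1$ and $0\le d_j\le4\beta$. For a nonreal node, $v_j\in\mathcal B_j$ is a unit vector. For a real node we set $v_j=0$, $c_j=0$ and $d_j=z_j-1$. Every such choice gives $I\le M\le(1+6\beta)I=\mu I$ and $\operatorname{rank}N\le m$, so the problem belongs to the class.

**Step 3: answering the set-up.** Fix $U_1$, which fixes $N$, and start with $\mathcal F=\{0\}$. In round $l$, enlarge $\mathcal F$ by the components of the submitted vectors that are orthogonal to $\mathcal F$ and to $U_1,\dots,U_l$. Then choose $U_{l+1}$ orthogonal to all of these, and answer according to (9).

After round $s$, enlarge $\mathcal F$ in the same way using the columns of $Y$ and $Z$. Then choose $U:=U_L$ and the $e_j$, and add the remaining orthogonal complement to $\mathcal F$. There is enough room, because $n\ge(s+2)(m+w)+J$.

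No answer depends on $c_j$, $d_j$ or $v_j$. These can therefore still be chosen without changing the output $(Y,Z)$.

Let $\mathcal H=\{e_1,\dots,e_J\}^\perp$, and let $A_h$ be the compression of $A$ to $\mathcal H$. The columns of $Y$ and $Z$ lie in $\mathcal H$, and
$$U^*Y=U^*Z=0,\qquad AZ=A_hZ.$$
Thus $(Y,Z)$ is a deflation of $A_h$, of obliquity at most $\Theta$. Denote its deflated operator by $T_h$. Neither $A_h$ nor $T_h$ depends on the parameters still to be chosen. The projector $P_D$ fixes $\operatorname{range}U$ and every $e_j$.

**Step 4: the effect of the deflation at the last block.** Define
$$\Psi(z)=L\big(I-\beta U^*(T_h-zI)^{-1}U\big).$$
We claim that
$$\big\|\Psi(z)-i\eta(I+i\eta)^{-1}\big\|\le\frac{1+6|z|}R\qquad\text{for }|z|\le R/2. \tag{10}$$

Let $A_0=A_h-I$. By (9) and the Cauchy–Schwarz inequality, its Hermitian part is at least $(\beta/L^2)I$. Direct substitution shows that
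$$\beta A_0^{-1}U=\sum_{l=1}^LU_l\Big(I+i\frac{l-1}L\eta\Big)(I+i\eta)^{-1}.$$
The same formula holds for $A_0^*$, with $-\eta$ in place of $\eta$. It follows that
$$L(I-\beta U^*A_0^{-1}U)=i\eta(I+i\eta)^{-1},$$
and that $A_0^{-1}U$ and $U^*A_0^{-1}$ have norm at most $\sqrt L/\beta$. The same two norm bounds hold with $A_h$ in place of $A_0$, because $A_h^{-1}$ is the product of $A_0^{-1}$ and the commuting contraction $(I+A_0^{-1})^{-1}$.

By (4) and $U^*Z=0$, we have $U^*T_h^{-1}=U^*A_h^{-1}$ on $V\cap\mathcal H$. Together with $A_0^{-1}-A_h^{-1}=A_h^{-1}A_0^{-1}$, this bounds the left side of (10) at $z=0$ by $L^2/\beta\le1/R$. In particular, $\|\Psi(0)\|\le2$.

We next show that
$$\|T_h^{-1}\|\le1/R,\qquad\|U^*T_h^{-1}\|\le\sqrt L/\beta,\qquad\|T_h^{-1}U\|\le3\Theta\sqrt L/\beta. \tag{11}$$
The middle bound has just been established. If $\|\Pi\|\le\Theta$, the other two follow from (4).

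If instead the deflation is orthogonal, then $T_h$ is a compression of $A_h$, which gives the first bound. For the third, let $u=\beta T_h^{-1}Uv$ with $\|v\|=1$. Taking real parts in $\langle A_hu,u\rangle=\beta\langle v,u_L\rangle$ gives
$$\|u_{\mathcal F}\|^2+\sum_{l<L}\|u_l-u_{l+1}\|^2\le\Re\langle v-u_L,u_L\rangle.$$
Hence $\|u_L\|\le1$. Since $v-u_L=\Psi(0)v/L$, the right side is at most $2/L$. Therefore $\|u_l\|\le1+\sqrt2$ for all $l$, and $\|u\|\le3\sqrt L$. This proves (11).

Now (10) follows from (11) and the identity
$$(T_h-zI)^{-1}-T_h^{-1}=zT_h^{-1}(I-zT_h^{-1})^{-1}T_h^{-1}.$$

**Step 5: placing the eigenvalues.** For the nonreal nodes, choose the unit vectors $v_j\in\mathcal B_j$ one after another. Writing $u^{(j)}=(T_h-z_jI)^{-1}Uv_j$, require for each earlier nonreal node $z_{j'}$ that
$$\langle\Psi(z_j)v_j,v_{j'}\rangle=0,\qquad\langle v_j,\Psi(z_{j'})v_{j'}\rangle=0,\qquad\langle u^{(j)},u^{(j')}\rangle=0.$$
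These are fewer than $3J$ homogeneous linear conditions on $v_j$, so they can be met.

Let $\psi_j=\langle\Psi(z_j)v_j,v_j\rangle$. Since $|z_j|\ge1$, (10) gives
$$\Big|\psi_j-\frac{\eta_j^2+i\eta_j}{1+\eta_j^2}\Big|\le\frac{7|z_j|}R=\frac7{16}\eta_j^2.$$
Thus $\Im\psi_j$ has the sign of $\Im z_j$, and
$$|\Im\psi_j|\ge\tfrac12|\eta_j|,\qquad0\le\Re\psi_j\le\tfrac32\eta_j^2.$$
Define
$$c_j^2=\frac L\beta\,\frac{\Im z_j}{\Im\psi_j},\qquad d_j=\Re z_j-1-\frac\beta Lc_j^2\,\Re\psi_j.$$
Then $\beta c_j^2/L\le2|z_j|/|\eta_j|\le R\le\beta/L$, so $c_j\le1$. The last term in $d_j$ lies between 0 and $3|z_j||\eta_j|=12|z_j|^{3/2}R^{-1/2}$. By (8), $0\le d_j\le4\beta$, so the parameters are admissible.

Put $x^{(j)}=e_j+\beta c_ju^{(j)}$. From (9),
$$Ae_j=(1+d_j+\beta c_j^2)e_j-\beta c_jUv_j,\qquad Ax=A_hx-\beta\sum_{j'}c_{j'}\langle U^*x,v_{j'}\rangle e_{j'}\quad(x\in\mathcal H).$$
Consequently,
$$Tx^{(j)}=z_j\beta c_ju^{(j)}+(1+d_j)e_j+\frac\beta L\sum_{j'}c_jc_{j'}\langle\Psi(z_j)v_j,v_{j'}\rangle e_{j'}=z_jx^{(j)}.$$
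For a real node, $e_j$ itself is an eigenvector with eigenvalue $z_j$. All these eigenvectors are mutually orthogonal, so Lemma 2.1 gives $\mathcal E_k\ge K_k(\Sigma)$. ∎

**Remark 4.1.** Let $\mu\ge2$ and $\tau\le\mu$, and consider a set-up whose width does not depend on $n$. Suppose that it guarantees $\mathcal E_k\le C_1e^{-c_1k/\sigma(\tau)}$ for all $n$, $m$ and $k$. Letting $k\to\infty$ in Theorem 4.2 gives
$$s^2\Theta\ge\frac{c_1^2}{2C^2}\,\frac{\mu}{1+\tau}.$$
Theorem 4.1 attains this order with $\Theta=1$. For $\sqrt\mu/2\le\tau\le\mu$, Theorem 3.3 attains it with $s=1$. In particular, the dependence on $\Theta$ cannot be removed from Theorem 4.2.

## 5 Estimates for the min-max problems

Let $g_\Omega$ be the Green function of the exterior of $\Omega$, with pole at infinity. The Bernstein–Walsh inequality states that $|q(z)|\le e^{kg_\Omega(z)}\max_\Omega|q|$ for $q\in\mathbb P_k$. If $\Omega$ is convex and compact, has more than one point and does not contain 0, then [18] gives
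$$e^{-kg_\Omega(0)}\le K_k(\Omega)\le3e^{-kg_\Omega(0)}.$$
For a real interval $I=[\alpha,\alpha']$, we have $\cosh g_I(z)=(|z-\alpha|+|z-\alpha'|)/|I|$. Hence
$$g_I(z)\le2\operatorname{arcsinh}\sqrt{\operatorname{dist}(z,I)/|I|},\quad\text{with equality for real }z. \tag{12}$$

**Lens.** Let $\varphi$ be the half-angle of $\mathcal L$, and let $\nu=\pi/(2\pi-2\varphi)$. The classical map $((z-1)/(z-\mu))^\nu$ sends the exterior of $\mathcal L$ to the right half-plane, with $\infty\mapsto1$ and $0\mapsto\mu^{-\nu}$. Therefore
$$K_k(\mathcal L)\ge\Big(\frac{\mu^\nu-1}{\mu^\nu+1}\Big)^k. \tag{13}$$

**Rectangle.** Only the order of the conformal rate is needed.

**Lemma 5.1.** For $\mu\ge2$ and $h\ge0$, we have $e^{-3k/\sigma(h)}\le K_k(\Omega^h)\le3e^{-k/(5\sigma(h))}$.

*Proof.* Write $g=g_{\Omega^h}$. The rectangle contains $[1,\mu]\cup(1+i[-h,h])$. The function $\sqrt{(z-1)^2+h^2}$ maps the exterior of this set onto the exterior of the interval $[-h,\sqrt{(\mu-1)^2+h^2}]$. That interval has length at least $(\mu+h)/2$, and the image of 0 lies within $1/(1+h)$ of it. By (12) and monotonicity of the Green function, $g(0)\le2\sqrt2/\sigma(h)$.

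For the other direction, let $I=[1,1+\mu+h]$ and $u=\sqrt{(1+h)/(\mu+h)}\le1$. By (12) and the maximum principle, $g\ge g_I-2\operatorname{arcsinh}u$. With $t=4(1+h)$, this gives
$$g(1-t)\ge2\operatorname{arcsinh}(2u)-2\operatorname{arcsinh}u\ge2u/\sqrt5.$$
Harnack's inequality in the half-plane $\Re z<1$ yields $g(0)\ge g(1-t)/t\ge1/(5\sigma(h))$. ∎

**The set $\Sigma$.** Its curved part shields the left end of the interval, which we quantify with a harmonic barrier.

**Lemma 5.2.** If $\beta\ge R\ge10^7$, the set (8) satisfies $K_k(\Sigma)\ge\exp(-2\cdot10^6k/\sqrt{\beta R})$.

*Proof.* Put $z=2-R\xi$ and $\epsilon=10^{-6}$, and let
$$\mathcal D=\{\xi:\ |\xi|<\epsilon,\ \ \Re\xi>-17|\xi|^{3/2}\}.$$
We have $12|z|^{3/2}\le17|z-2|^{3/2}+48$ and $2+\epsilon R\le R/64$. Hence the points of $\partial\mathcal D$ with $|\xi|<\epsilon$ correspond to points of $\Sigma$.

On $\overline{\mathcal D}\setminus\{0\}$ we have $|\arg\xi|\le2\pi/3$, so $\chi(\xi)=\Re(\xi-36\xi^{3/2})$ is harmonic in $\mathcal D$. It satisfies $\chi\ge|\xi|^{3/2}$ on $\overline{\mathcal D}$:

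- If $|\arg\xi|\ge4\pi/9$, then $\chi\ge(-17+18)|\xi|^{3/2}$.
- Otherwise, $\chi\ge|\xi|/6-36|\xi|^{3/2}\ge|\xi|^{3/2}$.

Let $q\in\mathbb P_k$ satisfy $|q|\le1$ on $\Sigma$. On the arc $|\xi|=\epsilon$, the Bernstein–Walsh inequality for $[1,1+4\beta]$ and (12) give $\ln|q|\le k\sqrt{\epsilon R/\beta}$. On the rest of $\partial\mathcal D$, $\ln|q|\le0$. By the maximum principle,
$$\ln|q(z)|\le k\epsilon^{-1}\sqrt{R/\beta}\;\chi(\xi)\qquad(\xi\in\mathcal D).$$
The origin corresponds to $\xi=2/R\in\mathcal D$, where $\chi\le2/R$. Thus $\ln|q(0)|\le2\cdot10^6k/\sqrt{\beta R}$. ∎

## 6 Conclusion

Whether the assumption $Y=HAZ$ in (1) is technical depends on the shape of the rectangle. For tall rectangles, $Z=Y$ loses very little. For wide ones, an orthogonal or Galerkin deflation needs of order $\sqrt{\mu/(1+\tau)}$ rounds to guarantee the rate of (1), and polynomial smoothing achieves this. When $\tau\ge\sqrt\mu/2$, the deflation of Theorem 3.3 replaces these rounds by obliquity. The choice $Z=NY$ has no convergence guarantee in terms of $\mu$ and $\tau$.

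Theorem 4.2 is a worst-case statement for complex matrices and deterministic set-ups. It counts rounds rather than individual products, it uses a skew-Hermitian part of rank $O(k^2)$, and its constant is far from optimized. We have not determined whether a bounded number of rounds, with unrestricted obliquity, can recover the rate of (1) when $\tau\ll\sqrt\mu$.
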